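# Spatially Adaptive Confidence Bands with Optimal Miscoverage for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Low and Ma (2014) showed that a confidence band of constant width can adapt to the global smoothness of a regression function if it may miss the function on a small set and by a small relative mass. They left open whether the width can adapt to local smoothness, and how small the two errors can be. Both questions are answered here. For a given error tolerance, a single band of variable width is constructed and its expected width is bounded at every point. The bound depends on the smoothness near the point, the length of the neighborhood on which that smoothness holds, and the tolerance. A lower bound shows that the dependence on all three is sharp up to a constant. In the original setting, the optimal order of both the measure of the noncovered set and the relative excess mass is $1/\log n$. The maximal range of adaptation is also found for every minimum smoothness $\beta_0>0$.

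**Keywords:** Adaptive confidence band, excess mass, lower bounds, noncovered points, nonparametric regression, spatial adaptivity, wavelets.

**AMS subject classifications:** Primary 62G15; secondary 62G08.

## 1 Introduction

A regression function is often smooth in some places and rough in others. Wavelet shrinkage and variable bandwidth estimators exploit this and are more accurate where the function is smooth (Donoho and Johnstone, 1994; Lepski, Mammen and Spokoiny, 1997). One would like a confidence band to report this gain by narrowing in those places. For bands that must cover the whole function, even adaptation to global smoothness is impossible (Low, 1997; Genovese and Wasserman, 2008). This paper determines how much local adaptation becomes possible when a small amount of miscoverage is tolerated.

We observe
$$y_i=f(t_i)+\sigma\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$
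with independent standard normal $\epsilon_i$ and known $\sigma$. Put $\sigma_n=\sigma/\sqrt n$. If $k$ is the largest integer strictly below $\beta$, the Lipschitz class $\Lambda(\beta,M)$ consists of the functions on $[0,1]$ with $|f^{(k)}(x)-f^{(k)}(x')|\le M|x-x'|^{\beta-k}$.

For a band $CB=[L(t),U(t)]$, jointly measurable in $t$ and the data, let $e_f=(f-U)_++(L-f)_+$. The noncovered set and the relative excess mass are
$$N(CB,f)=\{t:e_f(t)>0\},\qquad RE(CB,f)=\frac{\int_0^1e_f}{\int_0^1(U-L)}. \tag{2}$$
Lebesgue measure is denoted by $\mu$, and the length of an interval $I$ by $|I|$.

### 1.1 Adaptation under Relaxed Coverage

The criteria (2) are due to Cai, Low and Ma (2014). Their main theorem, for periodic functions and $\beta_0>1/4$, provides a band of constant width whose expected width over $\Lambda(\beta,M)$ is at most
$$CM^{\frac1{2\beta+1}}(\sigma_n^2\log n)^{\frac{\beta}{2\beta+1}},\qquad \beta\in[\beta_0,2\beta_0],\ M\in[1,M_0]. \tag{3}$$
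With asymptotic probability at least $1-\alpha$, it satisfies
$$\mu(N(CB,f))\lesssim(\log n)^{-\frac{\beta_0}{2(4\beta_0+1)}},\qquad RE(CB,f)\lesssim(\log n)^{-\frac{\beta_0}{4\beta_0+1}}. \tag{4}$$
These exponents are below $1/8$ and $1/4$. In their Section 5 they ask for the optimal rates in (4) subject to (3), and for a variable width band that is spatially adaptive.

Bands can also be obtained from the adaptive $L_2$ balls of Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013). Applied to a ball of radius $n^{-\beta/(2\beta+1)}$, Chebyshev's inequality gives errors of order $(\log n)^{-2\beta/(2\beta+1)}$ at the width (3). The width is again constant. Carpentier (2013) studies $L_p$ balls, and Hall and Horowitz (2013) calibrate bootstrap intervals to have pointwise coverage at most points.

The closest work on local adaptation is Patschkowski and Rohde (2019). Their bands for a density cover at all points and are locally adaptive up to logarithmic factors. They require a localized form of the self-similarity condition of Giné and Nickl (2010) and Bull (2012), which is a lower bound on the bias. No such condition is imposed here.

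### 1.2 Local Formulation

Let $\Lambda_{t,\delta}(\beta,M)$ be the set of functions that satisfy the condition defining $\Lambda(\beta,M)$ on $[t-\delta,t+\delta]\cap[0,1]$. Thus $\Lambda_{t,1}(\beta,M)=\Lambda(\beta,M)$. Suppose that both errors in (2) must be at most $\xi$, with probability $1-\alpha$, throughout $\Lambda(\beta_0,M_0)$. We ask how small $E_f[U(t)-L(t)]$ can be over $\Lambda_{t,\delta}(\beta,M)$, simultaneously for all $t$, $\delta$, $\beta$ and $M$.

To state the answer, let $\ell=\log_2(1/\xi)$ and define
$$\phi(\beta,M)=M^{\frac1{2\beta+1}}(\sigma_n^2\ell)^{\frac\beta{2\beta+1}},\qquad \rho(\delta)=M_0^{\frac1{4\beta_0+1}}\Big(\frac{\sigma_n^2}{\xi\sqrt\delta}\Big)^{\frac{2\beta_0}{4\beta_0+1}}. \tag{5}$$
The optimal width is of order
$$R_n(\beta,M,\delta,\xi)=\min\{\phi(\beta,M),\phi(\beta_0,M_0)\}+\rho(\delta)+M_0n^{-\beta_0}. \tag{6}$$
The first term is the cost of estimating $f$ outside a set of measure $\xi$. The second is the cost of verifying, on an interval of length $\delta$, that $f$ has no hidden roughness. The third comes from the gaps between design points. The result holds for $\xi$ between a negative power of $n$ and a small constant, and for all $\delta$ exceeding the bandwidth of the roughest class by a power of $1/\xi$.

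### 1.3 Spatially Adaptive Procedure

One band attains (6) without knowledge of $\beta$, $M$ or $\delta$. With $\xi\asymp1/\log n$, it improves on (3) and (4) as follows.

* The bound (3) holds at each point with the local values of $\beta$ and $M$. The smoothness is needed only on a neighborhood of length $(\log n/n)^{(2\beta_0-\beta)/(\beta_0(2\beta+1))}$ when $\beta>\beta_0$, and this length is optimal.
* Both errors are of order $1/\log n$. Neither can be of smaller order subject to (3).
* For $\beta<2\beta_0$ and neighborhoods of fixed length, $\log n$ in (3) is replaced by $\log\log n$.

Periodicity is not needed, and the restriction $\beta_0>1/4$ is removed. For $\beta_0<1/4$ the maximal range of adaptation turns out to be $[\beta_0,\beta_0/(1-2\beta_0)]$.

As in Cai, Low and Ma (2014), the resolution is selected by repeated tests on wavelet coefficients. Here each candidate width is paired with its own window length. A rejected window is examined again at twice the width, and is subdivided as the width grows.

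Several ingredients are classical. The chi-squared statistic and the exponent $2\beta_0/(4\beta_0+1)$ come from minimax testing (Ingster, 1993). Hermite polynomial estimates of moments were used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Related moment statistics for composite null hypotheses appear in Carpentier (2013) and Kania et al. (2025). We split the sample, as do Robins and van der Vaart (2006).

The main difficulty is that many tests are run at each point, while the sharp rate leaves each test with error probabilities of constant order. A union bound is therefore unavailable. We replace it by a joint bound on consecutive rejections and by a stopping argument of the kind used for Carleson packing estimates in harmonic analysis (Stein, 1993).

### 1.4 Organization of the Paper

The band is built in Section 2, and its properties are stated in Section 3. Section 4 gives the matching lower bounds. Section 5 discusses the scope of the results, and Section 6 contains the main proofs.

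## 2 Construction of Spatially Adaptive Confidence Band

Fix $\beta_0>0$, an integer $r\ge\beta_0$ and $\alpha\in(0,1)$. Constants $C$ and $c$, with or without subscripts, depend only on $(\beta_0,r,\alpha)$. Given $M_0>0$ and $\xi\in(0,1/2]$, coverage will be guaranteed over
$$\mathcal F=\bigcup_{\beta_0\le\beta\le r}\Lambda(\beta,M_0).$$
Note that $\ell\ge1$ and $\ell\xi\le1$. Put $h_*=(\sigma_n^2\ell/M_0^2)^{1/(2\beta_0+1)}$ and $w_0=\phi(\beta_0,M_0)$. Then
$$w_0=M_0h_*^{\beta_0}=\sigma_n\sqrt{\ell/h_*},\qquad \rho(\delta)=w_0\Big(\frac{h_*}{\delta\ell^2\xi^2}\Big)^{\frac{\beta_0}{4\beta_0+1}}. \tag{7}$$

The construction uses constants $B\ge12$, $K$ and $\kappa$. They depend only on $(\beta_0,r,\alpha)$ and are chosen sufficiently large in that order. With $A=(4\beta_0+1)(B+2)$, we assume
$$16r^2/n\le h_*\le\xi^A. \tag{8}$$
For fixed $\sigma$ and $M_0$, this holds for all large $n$ and all $\xi\in[n^{-c},1/2]$.

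### 2.1 Wavelet Preliminaries

We use a discrete version of the piecewise polynomial wavelets of Alpert (1993). A *cell* of level $j$ is an interval $((k-1)2^{-j},k2^{-j}]\subset[0,1]$, with $0$ added to the first cell. Let $\mathcal V_j$ be the space of functions that are polynomials of degree less than $r$ on each cell of level $j$. By Taylor's theorem, if $f$ satisfies the condition of $\Lambda(\beta,M)$ on a cell $Q$ and $\beta\le r$, then
$$\min_{\deg P<r}\ \sup_Q|f-P|\le M|Q|^\beta. \tag{9}$$
For $f\in\mathcal F$, the left side is therefore at most $M_0|Q|^{\beta_0}$.

Let $\langle u,v\rangle_e=n^{-1}\sum_{i\text{ even}}u(t_i)v(t_i)$, and define $\langle u,v\rangle_o$ with odd $i$. Let $J$ be the largest integer with $n2^{-J}\ge16r^2$. For a cell $Q$ of level at most $J$, a polynomial $P$ of degree less than $r$, any function $u$ and $\bullet\in\{e,o\}$,
$$\|u1_Q\|_\bullet\le|Q|^{1/2}\sup_Q|u|,\qquad |Q|^{1/2}\sup_Q|P|\le8r\|P1_Q\|_\bullet. \tag{10}$$
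The first bound holds because $Q$ contains at most $n|Q|$ design points of each parity. For the second, Markov's inequality $\sup_Q|P'|\le2r^2|Q|^{-1}\sup_Q|P|$ shows that $|P|\ge\frac12\sup_Q|P|$ on a subinterval of length $|Q|/(4r^2)$. This subinterval contains at least $n|Q|/(8r^2)-1\ge n|Q|/(16r^2)$ points of each parity.

For $j\le J$, let $\Pi_j^\bullet$ be the projection onto $\mathcal V_j$ in $\langle\cdot,\cdot\rangle_\bullet$. It acts cell by cell. By (10), for cells $Q$ of level $j$ and $v\in\mathcal V_J$,
$$\sup_Q|\Pi_j^\bullet u|\le8r\sup_Q|u|,\qquad \|v\|_{L_2}\le8r\|v\|_o,\qquad\|v\|_o\le8r\|v\|_e. \tag{11}$$

For each cell $Q$ of level $j<J$, consider the functions in $\mathcal V_{j+1}$ that vanish off $Q$ and are $e$-orthogonal to $\mathcal V_j$. They form a space of dimension $r$, in which we choose an $e$-orthonormal basis. The union of these bases is an orthonormal system $\{\psi_\lambda\}$. Write $Q_\lambda$ and $j(\lambda)$ for the cell and level of $\lambda$, and put $\theta_\lambda=\langle f,\psi_\lambda\rangle_e$. Then (10) gives
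$$\|\psi_\lambda\|_\infty\le12r|Q_\lambda|^{-1/2},\qquad|\theta_\lambda|\le|Q_\lambda|^{1/2}\min_{\deg P<r}\sup_{Q_\lambda}|f-P|. \tag{12}$$
The variables $Y_\lambda=\langle y,\psi_\lambda\rangle_e/\sigma_n$ are independent $N(\eta_\lambda,1)$, where $\eta_\lambda=\theta_\lambda/\sigma_n$.

### 2.2 A Family of Candidate Bands

For each *stage* $s=0,1,\dots$ we specify a width $w_s$, a projection level $j_s$, a finest level $J_s$ and a window length $\delta_s$. Choose the integer $j_0$ with $h_*\le2^{-j_0}<2h_*$, and set
$$w_s=2^{-s}w_0,\quad j_s=j_0-2s,\quad J_s=j_0+\lceil s/\beta_0\rceil,\quad \delta_s=h_*\max\Big\{\xi^{-A},\frac{2^{(4+1/\beta_0)s}}{\ell^2\xi^2}\Big\}. \tag{13}$$
Thus $\delta_0=\xi^{-A}h_*$. By (7), $\delta_s$ is the larger of $\delta_0$ and the solution of $\rho(\delta)=w_s$. Let $S$ be the largest $s$ with $\delta_s\le1$ and $J_s\le J$. It exists by (8).

For $s\le S$, choose the integer $k_s$ with $\delta_s/2<2^{-k_s}\le\delta_s$. The cells of level $k_s$ are the *windows* of stage $s$, and $I_s(t)$ is the one containing $t$. Each window of stage $s$ is a union of windows of stage $s-1$.

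The maximum in (13) is at least the weighted geometric mean of its entries with weights $1/(4\beta_0+1)$ and $4\beta_0/(4\beta_0+1)$. Hence $\delta_s\ge h_*16^s\xi^{-B-2}$. Together with (7), this yields
$$\frac1{2\ell}<\frac{\sigma_n^22^{j_s}}{w_s^2}\le\frac1\ell,\qquad m_s:=2^{j_s-k_s}\ge\frac{4^{-s}\delta_s}{4h_*}\ge4^s\xi^{-B}. \tag{14}$$
In particular $j_s\ge k_s\ge0$. The candidate center at stage $s$ is the least squares fit $\hat f_s=\Pi^o_{j_s}y$ to the odd observations.

**Stochastic Error**

Let $\zeta_s=(\hat f_s-\Pi^o_{j_s}f)/w_s$. If $Q$ is the cell of level $j_s$ containing $t$, the variance of $\hat f_s(t)$ equals $\sigma_n^2\sup\{P(t)^2:\deg P<r,\ \|P1_Q\|_o=1\}$. By (10) and (14), $\zeta_s(t)$ is centered normal with variance at most $64r^2/\ell$. A standard normal $Z$ satisfies $E(|Z|-z)_+^2\le e^{-z^2/2}$ for $z\geq0$, so
$$E(|\zeta_s(t)|-16r)_+^2\le64r^2e^{-2\ell}\le64r^2\xi. \tag{15}$$

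**Bias**

For a window $I$ of stage $s$, let $\Gamma(s,I)=\{\lambda:Q_\lambda\subset I,\ j_s\le j(\lambda)<J_s\}$. For $\lambda$ in this set define
$$d=d(\lambda)=j(\lambda)-j_s+1,\qquad \pi_\lambda=\frac{|Q_\lambda|}{|I|},\qquad\tau_\lambda=\frac{\sigma_n}{w_s|Q_\lambda|^{1/2}},\qquad u_\lambda=\tau_\lambda\eta_\lambda.$$
At each depth $d$ the weights $\pi_\lambda$ sum to at most $r$. Put $\gamma=\beta_0/2$, and call $\lambda$ *large* at stage $s$ if $|u_\lambda|>2^{-\gamma d}$. The normalized energy of the large coefficients is
$$x(s,I)=\frac1\xi\sum_{\lambda\in\Gamma(s,I)\text{ large}}\pi_\lambda u_\lambda^2=\frac1{\xi w_s^2|I|}\sum_{\lambda\in\Gamma(s,I)\text{ large}}\theta_\lambda^2. \tag{16}$$

Let $f\in\mathcal F$, and let $g$ be the sum of $\theta_\lambda\psi_\lambda$ over the large $\lambda\in\Gamma(s,I)$. On $I$,
$$f-\Pi^e_{j_s}f=(f-\Pi^e_{J_s}f)+\sum_{\lambda\in\Gamma(s,I)\text{ not large}}\theta_\lambda\psi_\lambda+g.$$
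By (9) and (11), the first term is bounded by $(1+8r)M_02^{-\beta_0J_s}\le Cw_s$. By (12), the second is bounded by $12r^2w_s\sum_d2^{-\gamma d}\le Cw_s$.

Apply $1-\Pi^o_{j_s}$, which annihilates $\Pi^e_{j_s}f$, and define $G_s=(g-\Pi^o_{j_s}g)/w_s$ on $I$. Since $\|g\|_e^2=\xi w_s^2|I|x(s,I)$, the bounds (11) give
$$|f-\Pi^o_{j_s}f|\le w_s(C_1+|G_s|),\qquad\int_IG_s^2\le(8r)^4\xi|I|\,x(s,I). \tag{17}$$
So a width of order $w_s$ is adequate on $I$ when $x(s,I)$ is bounded.

### 2.3 A Data-Driven Band of Variable Width

**Local Selection of the Stage**

On each window we test
$$H_0(s,I):\quad|u_\lambda|\le2^{-2\gamma d(\lambda)}\quad\text{for all }\lambda\in\Gamma(s,I). \tag{18}$$
At small depths this hypothesis allows far more energy than $\xi$, so a quadratic statistic cannot detect an additional energy of order $\xi$. We use higher moments there, of an order that decreases with the depth.

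Let $D=\lceil\ell/\gamma\rceil$, and let $p_d=2\lceil D/d\rceil$ for $d\le D$. Split $\Gamma(s,I)$ into $\Gamma_1$, where $d\le D$, and $\Gamma_2$, where $d>D$. Let $\mathrm{He}_p$ be the monic Hermite polynomial of degree $p$, so that $E\,\mathrm{He}_p(Y_\lambda)=\eta_\lambda^p$. With $a_s=\pi_\lambda\tau_\lambda^2=\sigma_n^22^{k_s}/w_s^2$, define
$$T_0=\max_{\Gamma_1}|Y_\lambda|,\qquad T_1=\sum_{\Gamma_1}\pi_\lambda(2^{\gamma d}\tau_\lambda)^{p_d}\mathrm{He}_{p_d}(Y_\lambda),\qquad T_2=a_s\sum_{\Gamma_2}(Y_\lambda^2-1).$$
Empty sums and maxima are zero. The pair $(s,I)$ is *accepted* if
$$T_0\le z_s:=3\sqrt{\log m_s},\qquad T_1\le K\xi\qquad\text{and}\qquad T_2\le K\xi. \tag{19}$$
Since $\Gamma(0,I)$ is empty, stage $0$ is always accepted. Let $\hat s(t)$ be the largest $s\le S$ for which $(s,I_s(t))$ is accepted. The set $\{t:\hat s(t)=s\}$ is a union of windows of stage $s$, and it depends only on the even observations.

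**The Band**

The confidence band is
$$CB=\big[\hat f_{\hat s(t)}(t)-\kappa w_{\hat s(t)},\ \hat f_{\hat s(t)}(t)+\kappa w_{\hat s(t)}\big]. \tag{20}$$

## 3 Performance of the Band

The main result is nonasymptotic.

**Theorem 1.** *Fix $\beta_0>0$, an integer $r\ge\beta_0$ and $\alpha\in(0,1)$. There are constants $B,K,\kappa,C$, depending only on these three quantities, such that the band (20) has the following properties whenever $\xi\le1/2$ and (8) holds.*

*(i) For every $f\in\mathcal F$,*
$$E_f\big[\mu(N(CB,f))+RE(CB,f)\big]\le\alpha\xi,$$
*and consequently*
$$P_f\big(\mu(N(CB,f))\le\xi\ \text{ and }\ RE(CB,f)\le\xi\big)\ge1-\alpha. \tag{21}$$

*(ii) For all $t\in[0,1]$, $\delta\in[\xi^{-A}h_*,1]$, $\beta\in[\beta_0,r]$ and $M\ge0$,*
$$\sup_{f\in\Lambda_{t,\delta}(\beta,M)}E_f[U(t)-L(t)]\le CR_n(\beta,M,\delta,\xi). \tag{22}$$

By part (i), the average coverage $\int_0^1P_f(L(t)\le f(t)\le U(t))dt$ is at least $1-\alpha\xi$.

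To compare with (3) and (4), put
$$\bar\beta=\begin{cases}2\beta_0,&\beta_0\ge1/4,\\ \beta_0/(1-2\beta_0),&\beta_0<1/4,\end{cases}\qquad\Delta_n(\beta)=(\sigma_n^2\log n)^{\frac{2\beta_0-\beta}{\beta_0(2\beta+1)}}.$$

**Corollary 1.** *Fix $\sigma$, $M_0$ and $r\ge2\beta_0$, and take $\xi=M_0^{1/(2\beta_0)}/\log n$. For all large $n$, the band (20) satisfies (21) over $\mathcal F$, and*
$$\sup_{f\in\Lambda_{t,\delta}(\beta,M)}E_f[U(t)-L(t)]\le CM^{\frac1{2\beta+1}}(\sigma_n^2\log n)^{\frac\beta{2\beta+1}}$$
*for all $t\in[0,1]$, $\beta\in[\beta_0,\bar\beta]$, $M\ge1$ and $\max\{\delta_0,\Delta_n(\beta)\}\le\delta\le1$.*

*Proof.* For large $n$, (8) holds and $\ell\le\log n$, which bounds the first term of (6). The choice of $\xi$ gives $\rho(\Delta_n(\beta))=(\sigma_n^2\log n)^{\beta/(2\beta+1)}$, and $\rho$ is decreasing. Finally $\beta/(2\beta+1)\le\beta_0$ for $\beta\le\bar\beta$, so eventually $M_0n^{-\beta_0}\le(\sigma_n^2\log n)^{\beta_0}\le(\sigma_n^2\log n)^{\beta/(2\beta+1)}$. ∎

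Taking $\delta=1$ and integrating over $t$ recovers (3), with both rates in (4) replaced by $1/\log n$. The length $\delta_0$ is $n^{-1/(2\beta_0+1)}$ up to logarithmic factors, so $\delta_0=o(\Delta_n(\beta))$ for every fixed $\beta>\beta_0$. For fixed $\beta<\bar\beta$, $M$ and $\delta$, (22) gives the smaller order $(\log\log n/n)^{\beta/(2\beta+1)}$.

**Remark 1.** A known bound on the Lipschitz constant can be dispensed with at almost no cost. The constants in Theorem 1 do not involve $M_0$, and the proof of Corollary 1 is unchanged for $M_0=(\log\log n)^{2\beta_0}$. The resulting band has the same width bound. For every fixed $M$ and all large $n$, it satisfies (21) over $\Lambda(\beta,M)$, $\beta\in[\beta_0,r]$, with $\xi=\log\log n/\log n$.

**Remark 2.** Suppose that $[0,1]$ is divided into finitely many unknown intervals, and that $f\in\mathcal F$ has smoothness $\beta_i\in[\beta_0,\bar\beta]$ on the $i$th. Then the expected area of the band of Corollary 1 over that interval is $O((\log n/n)^{\beta_i/(2\beta_i+1)})$. To see this, apply (22) with $\delta$ equal to half the distance from $t$ to the nearest endpoint, and use $\int_0^1\rho(\delta)d\delta\le\frac43\rho(1)$. The points within $2\delta_0$ of an endpoint contribute $O(w_0\delta_0)=o(n^{-1/2})$.

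## 4 Lower Bounds for Width and Miscoverage

We now consider arbitrary bands that satisfy one of the conditions
$$\inf_{f\in\Lambda(\beta_0,M_0)}P_f\big(\mu(N(CB,f))\le\xi\big)\ge1-\alpha, \tag{23}$$
$$\inf_{f\in\Lambda(\beta_0,M_0)}P_f\big(RE(CB,f)\le\xi\big)\ge1-\alpha. \tag{24}$$
Such a band may have zero width at any one prescribed point. The appropriate converse to (22) is therefore that it cannot be improved on average over $t$.

**Theorem 2.** *There are $c,\xi_0>0$, depending only on $(\beta_0,r,\alpha)$, such that the following holds whenever $\xi\le\xi_0$, $nh_*\ge1$, $\xi^{-2}h_*\le\delta\le1$, $\beta\in[\beta_0,r]$ and $M\ge0$.*

*(i) Let a band satisfy (23). Let $\bar w$ be a measurable function such that $E_f[U(t)-L(t)]\le\bar w(t)$ for all $t$ and all $f\in\Lambda(\beta_0,M_0)\cap\Lambda_{t,\delta}(\beta,M)$. Then*
$$\int_0^1\bar w(t)\,dt\ge cR_n(\beta,M,\delta,\xi).$$

*(ii) Let a band satisfy (23) or (24). Then*
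$$\sup_{f\in\Lambda(\beta_0,M_0)\cap\Lambda(\beta,M)}E_f\int_0^1(U-L)\ge cR_n(\beta,M,1,\xi).$$

The competing band may use the values of $\beta$, $M$ and $\delta$. Hence not knowing them costs the band (20) only a constant factor.

In the next two corollaries $\sigma$ and $M_0$ are fixed. We say that (23) or (24) holds *asymptotically* with $\xi_n$ if the lower limit of its left side, at $\xi=\xi_n$, is at least $1-\alpha$.

**Corollary 2.** *Let a sequence of bands satisfy (23) or (24) asymptotically with $\xi_n\to0$. Suppose that its expected average width over $\Lambda(\beta,1)$ is $O((\log n/n)^{\beta/(2\beta+1)})$ for some $\beta\ge\beta_0$. Then $\beta\le\bar\beta$. If $\beta=2\beta_0$, then $\liminf_n\xi_n\log n>0$.*

*Proof.* For large $n$, apply Theorem 2(ii) with $(1+\alpha)/2$ in place of $\alpha$, any integer $r\ge\beta$, and $\xi=\max\{\xi_n,(\log n)^{-2}\}$. This gives
$$(n\xi)^{-\frac{2\beta_0}{4\beta_0+1}}+n^{-\beta_0}=O\big((\log n/n)^{\frac\beta{2\beta+1}}\big).$$
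Comparing powers of $n$ shows $\beta\le\bar\beta$. If $\beta=2\beta_0$, then $\xi\log n$ is bounded away from zero, which also forces $\xi=\xi_n$ eventually. ∎

Corollaries 1 and 2 show that $1/\log n$ is the optimal order of both errors in the problem of Cai, Low and Ma (2014). The functions used to prove Theorem 2 vanish to all orders at $0$ and $1$, so this conclusion also holds for periodic classes.

**Corollary 3.** *Let $\beta_0<\beta\le\bar\beta$, and let a sequence of bands satisfy (23) asymptotically with $\xi_n=O(1/\log n)$. Suppose that, for some $\delta_n'\in(0,1]$, $E_f[U(t)-L(t)]=O((\log n/n)^{\beta/(2\beta+1)})$ uniformly over $t$ and $f\in\Lambda(\beta_0,M_0)\cap\Lambda_{t,\delta_n'}(\beta,1)$. Then $\liminf_n\delta_n'/\Delta_n(\beta)>0$.*

*Proof.* Apply Theorem 2(i) with $(1+\alpha)/2$ in place of $\alpha$, with $\xi$ a large multiple of $1/\log n$, and with $\delta=\max\{\delta_n',\xi^{-2}h_*\}$. It gives $\rho(\delta)=O(\rho(\Delta_n(\beta)))$, and so $\Delta_n(\beta)=O(\delta)$. The claim follows because $\xi^{-2}h_*=o(\Delta_n(\beta))$. ∎

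To estimate $f(t)$ at this rate, smoothness within one bandwidth $h=(\log n/n)^{1/(2\beta+1)}$ of $t$ is enough. To report that accuracy in a band, smoothness is needed on the polynomially longer scale $\Delta_n(\beta)\asymp h^{2-\beta/\beta_0}$.

## 5 Conclusion and Discussion

Under the criteria (2), spatially adaptive bands exist over full Lipschitz classes. Their optimal local width is given by (6), with no logarithmic gap between the upper and lower bounds.

The exact order is established for $\delta\ge\delta_0=\xi^{-A}h_*$. For shorter neighborhoods, the width of (20) is still at most $2\kappa w_0$, and Theorem 2 gives the lower bound $c\rho(\delta_0)\ge c\xi^{A/4}w_0$. The band is thus rate optimal for every $\delta\in(0,1]$ when $\xi\le\xi_0$ is fixed. When $\xi\to0$, a gap of a power of $1/\xi$ remains for $\delta<\delta_0$. Tolerances too small for (8) are not treated. Under the excess mass criterion alone, our lower bound covers only $\delta=1$.

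The constants were chosen to keep the proofs short, and we make no claim about numerical performance. Their calibration for moderate sample sizes, and the case of unknown $\sigma$, remain to be studied.

## 6 Proofs

Theorem 1 is proved in Section 6.1 and Theorem 2 in Section 6.2.

### 6.1 Proof of Upper Bounds

We first establish two propositions on the tests (19). A stopping lemma then converts the power bound into a bound on the energy in the selected windows.

#### 6.1.1 Testing Propositions

We begin with moment bounds for $T_1$ and $T_2$. Write $\bar\eta=\max_{\Gamma_1}|\eta_\lambda|$ and $c_1=2+2/\gamma$. Then
$$p_d\le2D\le c_1\ell,\qquad 2D\le dp_d\le4D.$$
Take $B$ so large that $r2^D/\xi\le\xi^{-B}$ for every $\xi\le1/2$. By (14),
$$r2^D\le\xi m_s,\qquad|\Gamma_1|\le r2^Dm_s\le m_s^2,\qquad a_s\le\frac1{m_s},\qquad\sum_{s\le S}\frac{a_s}\xi\le\frac14. \tag{25}$$
The means of the two statistics are
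$$ET_1=\sum_{\Gamma_1}\pi_\lambda(2^{\gamma d}u_\lambda)^{p_d},\qquad ET_2=\sum_{\Gamma_2}\pi_\lambda u_\lambda^2. \tag{26}$$

**Lemma 1.** *If $B$ is large enough and $\bar\eta\le2z_s$, then $\operatorname{Var}T_1\le3^{-s}\xi^2$.*

*Proof.* The identity $\mathrm{He}_p(\eta+Z)=\sum_i\binom pi\eta^{p-i}\mathrm{He}_i(Z)$ and orthogonality give
$$E\,\mathrm{He}_p(\eta+Z)^2=\sum_{i=0}^p\binom pi^2i!\,\eta^{2(p-i)}\le(p+\eta^2)^p.$$
By (14), $\tau_\lambda^2\le2^d/\ell$. Also $\eta_\lambda^2\le36\log m_s$. Therefore
$$E\big[(2^{\gamma d}\tau_\lambda)^{p_d}\mathrm{He}_{p_d}(Y_\lambda)\big]^2\le2^{4(2\gamma+1)D}\Big(c_1+\frac{36\log m_s}\ell\Big)^{c_1\ell}\le\xi^{-C_0}m_s^{1/8}.$$
The last step uses $c_1+36v\le288c_1e^{v/(8c_1)}$ for $v\ge0$, and $C_0$ depends only on $\beta_0$. Since $\pi_\lambda=2^{1-d}/m_s$, we have $\sum\pi_\lambda^2\le2r/m_s$. By independence and (14),
$$\operatorname{Var}T_1\le2r\xi^{-C_0}m_s^{-7/8}\le2r\xi^{7B/8-C_0}4^{-7s/8}.$$
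As $4^{7/8}>3$ and $\xi\le1/2$, the lemma holds for large $B$. ∎

The value of $B$ is now fixed. For $Y\sim N(\eta,1)$ and $|v|\le1/4$,
$$\log Ee^{v(Y^2-1)}=-v-\tfrac12\log(1-2v)+\frac{v\eta^2}{1-2v}\le2v^2+\frac{v\eta^2}{1-2v}. \tag{27}$$
Put $N_s=r2^{J_s-k_s}$, which bounds $|\Gamma_2|$ and is nondecreasing in $s$. From (7) and (13),
$$\frac{\sigma_n^4}{w_s^4}=\frac{16^sh_*^2}{\ell^2},\qquad2^{J_s}\le\frac{2^{1+s/\beta_0}}{h_*},\qquad2^{k_s}\le\frac{2\ell^2\xi^2}{h_*2^{(4+1/\beta_0)s}}.$$
Multiplying these relations gives the first bound below. The second follows from the definition of $J_s$, since $k_s$ is nonincreasing:
$$a_s^2N_s\le4r\xi^2,\qquad N_{\tilde s}/N_s\le2^{1-(s-\tilde s)/\beta_0}\quad(\tilde s\le s). \tag{28}$$

The first proposition shows that a long run of false rejections is unlikely.

**Proposition 1.** *Let $K$ be large enough. Fix $t$ and $1\le s'\le s''\le S$, and suppose that $H_0(s,I_s(t))$ holds for $s'\le s\le s''$. Then the probability that all these pairs are rejected is at most $3^{1-s'}+32^{-(s''-s'+1)}$.*

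*Proof.* Under (18), the bounds (14) and $B\ge12$ give $\bar\eta^2\le2\ell\le\frac14\log m_s$. So by (25),
$$P(T_0>z_s)\le m_s^2\exp\{-\tfrac12(2.5)^2\log m_s\}\le m_s^{-1}\le4^{-s}.$$
By (26),
$$ET_1\le rD2^{-2\gamma D}\le rD\xi^2\le C\xi,\qquad ET_2\le r\sum_{d>D}2^{-4\gamma d}\le C\xi.$$
For large $K$, Lemma 1 and Chebyshev's inequality give $P(T_1>K\xi)\le3^{-s}$. Hence $T_0$ or $T_1$ causes a rejection at some stage in $[s',s'']$ with probability at most $2\sum_{s\ge s'}3^{-s}=3^{1-s'}$.

Let $k=s''-s'+1$, and write
$$\Sigma:=\xi^{-1}\sum_{s=s'}^{s''}T_2(s,I_s(t))=\sum_\lambda v_\lambda(Y_\lambda^2-1).$$
By (25), $0\le v_\lambda\le1/4$. Also $\sum v_\lambda\eta_\lambda^2=E\Sigma\le Ck$. By (28), with $s$ and $\tilde s$ ranging over $[s',s'']$,
$$\sum_\lambda v_\lambda^2\le\xi^{-2}\sum_{s,\tilde s}a_sa_{\tilde s}\min(N_s,N_{\tilde s})\le4\sqrt2\,r\sum_{s,\tilde s}2^{-|s-\tilde s|/(2\beta_0)}\le Ck.$$
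Thus (27) gives $Ee^\Sigma\le e^{Ck}$, where $C$ does not depend on $K$. If $T_2$ rejects at all $k$ stages, then $\Sigma>Kk$. This has probability at most $e^{(C-K)k}\le32^{-k}$ for large $K$. ∎

The value of $K$ is now fixed. The second proposition gives the power.

**Proposition 2.** *For every $f$ and every window $I$ of stage $s\le S$,*
$$x(s,I)^2\,P_f\big((s,I)\text{ is accepted}\big)\le C.$$

*Proof.* Write $x=x(s,I)$. We may assume $x\ge4K$. At least half of the sum (16) comes from $\Gamma_1$ or from $\Gamma_2$.

If it comes from $\Gamma_2$, then $ET_2\ge\xi x/2$. Apply (27) with $v=-a_s/\xi$ and use (28):
$$P(T_2\le K\xi)\le e^KEe^{-T_2/\xi}\le\exp\Big(K+8r-\frac{2ET_2}{3\xi}\Big)\le Ce^{-x/3}.$$

Suppose that it comes from $\Gamma_1$. Each $p_d$ is even and at least $2$, and $(2^{\gamma d}u_\lambda)^{p_d}\ge u_\lambda^2$ when $\lambda$ is large. Hence $ET_1\ge\xi x/2$. If $\bar\eta\le2z_s$, Lemma 1 and Chebyshev's inequality give $P(T_1\le K\xi)\le16/x^2$. If $\bar\eta>2z_s$, then
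$$P(T_0\le z_s)\le e^{-\bar\eta^2/8}\le m_s^{-2}e^{-\bar\eta^2/16}.$$
On the other hand, (25) gives $x\le2a_s|\Gamma_1|\bar\eta^2/\xi\le2m_s\bar\eta^2$. So $x^2P(T_0\le z_s)\le4\bar\eta^4e^{-\bar\eta^2/16}\le C$. ∎

#### 6.1.2 A Stopping Lemma

Write $x_s(t)=x(s,I_s(t))$. Integrals without limits are over $t\in[0,1]$.

**Lemma 2.** *Let either $v_s=1$ for all $s$ or $v_s=w_s$ for all $s$. Then for every $f$,*
$$E_f\,\frac{\int v_{\hat s}x_{\hat s}}{\int v_{\hat s}}\le C.$$

*Proof.* Let $I$ be a window of stage $s\ge1$, and let $I'\subset I$ be a window of stage $s-1$. Then $\Gamma(s-1,I')\subset\Gamma(s,I)$. A coefficient is large at stage $s$ when
$$|\theta_\lambda|>w_s|Q_\lambda|^{1/2}2^{-\gamma(j(\lambda)-j_s+1)},$$
and this threshold decreases in $s$. So a coefficient that is large at stage $s-1$ is large at stage $s$. Since $w_{s-1}=2w_s$, (16) gives $\int_Ix_{s-1}\le\frac14\int_Ix_s$. As $v_s\le v_{s-1}\le2v_s$, iteration yields
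$$\int_I\sum_{\tilde s\le s}v_{\tilde s}x_{\tilde s}\le2\int_Iv_sx_s\qquad\text{for every window }I\text{ of stage }s. \tag{29}$$

For $b\ge1$, let $s_b(t)$ be the largest $s\le S$ with $x_s(t)\le b$. It exists because $x_0=0$. The set $\{s_b=s\}$ is a union of windows of stage $s$. The quantity $W_b=\int v_{s_b}$ is nonrandom and nonincreasing in $b$. By (29),
$$\int\sum_sv_sx_s1\{x_s\le b\}\le\int\sum_{s\le s_b}v_sx_s\le2bW_b. \tag{30}$$

Put $\hat W=\int v_{\hat s}$ and $V_b=\int v_{\hat s}x_{\hat s}1\{x_{\hat s}>b\}$. A selected window is accepted, so Proposition 2 and (30) give
$$EV_b\le\sum_{i\ge0}\frac C{(2^ib)^2}\int\sum_sv_sx_s1\{2^ib<x_s\le2^{i+1}b\}\le\sum_{i\ge0}\frac{4CW_{2^{i+1}b}}{2^ib}\le\frac{8CW_b}b. \tag{31}$$

We next compare $W_b$ with $\hat W$. At a point where $s_b\ge\hat s$, we have $v_{s_b}\le v_{\hat s}$. At a point where $s_b<\hat s$, both $x_{\hat s}$ and $x_{s_b+1}$ exceed $b$, so $v_{s_b}\le(2/b)v_{s_b+1}x_{s_b+1}$. In either case
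$$v_{s_b}\le v_{\hat s}+\frac2b1\{x_{\hat s}>b\}\sum_{s\le\hat s}v_sx_s.$$
Integrating and applying (29) on the selected windows gives $W_b\le\hat W+4V_b/b$.

On the event $\{V_b\le bW_b/8\}$ it follows that $W_b\le2\hat W$, and hence
$$\int v_{\hat s}x_{\hat s}\le b\hat W+V_b\le\tfrac54b\hat W.$$
By (31) and Markov's inequality, this event fails with probability at most $64C/b^2$. Integrating the tail bound over $b\ge1$ proves the lemma. ∎

#### 6.1.3 Proof of Theorem 1

We treat the width first and then the two coverage errors together.

1°. Let $f\in\Lambda_{t,\delta}(\beta,M)$. Let $s_1$ be the largest $s\ge1$ such that
$$w_s\ge2\phi(\beta,M),\qquad\delta_s\le\delta,\qquad J_s\le J, \tag{32}$$
and let $s_1=0$ if there is none. Then $s_1\le S$, and (32) holds for all $1\le s\le s_1$.

For such $s$ we have $I_s(t)\subset[t-\delta,t+\delta]$. For $\lambda\in\Gamma(s,I_s(t))$, (14) gives $|Q_\lambda|\le4\sigma_n^2\ell w_s^{-2}2^{-d}$. So by (9) and (12),
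$$|u_\lambda|\le\frac{M|Q_\lambda|^\beta}{w_s}\le4^\beta\Big(\frac{\phi(\beta,M)}{w_s}\Big)^{2\beta+1}2^{-\beta d}\le2^{-\beta_0d}.$$
Thus $H_0(s,I_s(t))$ holds for $1\le s\le s_1$.

Let $1\le i\le s_1$. If $\hat s(t)\le s_1-i$, then all stages from $s'=s_1-\lceil i/4\rceil+1$ to $s_1$ are rejected at $t$. Since $s'\ge3i/4$, Proposition 1 gives
$$E_fw_{\hat s(t)}\le w_{s_1}\Big(1+\sum_{i\ge1}2^i\big(3^{1-3i/4}+32^{-i/4}\big)\Big)\le Cw_{s_1}.$$
The series converges because $3^{3/4}>2$ and $32^{1/4}>2$.

One of the conditions (32) fails at $s=s_1+1$, and $w_{s_1}=2w_s$.

* If the first fails, then $w_{s_1}\le\min\{4\phi(\beta,M),w_0\}$.
* If the second fails, then $\delta_s>\delta\ge\delta_0$. Hence $w_s=\rho(\delta_s)<\rho(\delta)$.
* If the third fails, then $j_0+s/\beta_0>J$. Hence $w_s=M_0(h_*2^{-s/\beta_0})^{\beta_0}\le M_02^{-\beta_0J}\le M_0(32r^2/n)^{\beta_0}$.

In every case $w_{s_1}\le CR_n(\beta,M,\delta,\xi)$. This proves (22) for any fixed $\kappa$.

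2°. Let $f\in\mathcal F$, put $C_2=C_1+16r$, and define
$$q(t)=\Big(\frac{|f(t)-\hat f_{\hat s(t)}(t)|}{w_{\hat s(t)}}-C_2\Big)_+^2.$$
By (17), $q\le2G_{\hat s}^2+2(|\zeta_{\hat s}|-16r)_+^2$. Condition on the even observations. This fixes $\hat s$ and leaves the law of each $\zeta_s$ unchanged. Apply (15), and apply (17) on each selected window. For either choice of $v_s$ in Lemma 2, we obtain
$$E_f\Big[\int v_{\hat s}\,q\ \Big|\ y_2,y_4,\dots\Big]\le C\xi\int v_{\hat s}(x_{\hat s}+1).$$
Dividing by $\int v_{\hat s}$ and using Lemma 2 gives
$$E_f\int q+E_f\frac{\int w_{\hat s}\,q}{\int w_{\hat s}}\le C_3\xi, \tag{33}$$
where $C_3$ does not depend on $\kappa$.

Let $\kappa=C_2+\kappa'$ with $\kappa'=(C_3/\alpha)^{1/2}$. Then $e_f=w_{\hat s}(\sqrt q-\kappa')_+$. Hence $1\{e_f>0\}\le q/\kappa'^2$ and $e_f\le w_{\hat s}q/\kappa'$. Since $U-L\ge\kappa'w_{\hat s}$, (33) yields
$$E_f[\mu(N(CB,f))+RE(CB,f)]\le C_3\xi/\kappa'^2=\alpha\xi.$$
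Markov's inequality gives (21). ∎

### 6.2 Proof of Theorem 2

We use random sums of disjoint bumps, as in Ingster (1993) and Cai, Low and Ma (2014), with sparse signs of the kind used by Baraud (2002). A single lemma on the posterior distribution serves for all three terms of (6).

Fix an infinitely differentiable $g:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $a>0$, a positive integer $m\le n$ and $\omega\in\{-1,0,1\}^m$, put
$$f_\omega(t)=a\sum_{k=1}^m\omega_k\,g(mt-k+1).$$
The $i$th derivative of $f_\omega$ is bounded by $Cam^i$ for $i\le r$. Interpolating between consecutive derivatives gives $c_g>0$, depending only on $r$, such that
$$f_\omega\in\Lambda(\beta,M)\qquad\text{if }0<\beta\le r\text{ and }a\le c_gMm^{-\beta}. \tag{34}$$
We call $[(k-1)/m,k/m]$ the $k$th *block*. Let $\nu_k^2=(a/\sigma)^2\sum_ig(mt_i-k+1)^2$. Then
$$\nu_k^2\le\frac{2a^2}{m\sigma_n^2},\qquad\text{and}\qquad\nu_k=0\ \text{ if }m=n. \tag{35}$$

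Let the $\omega_k$ be independent, equal to each of $\pm1$ with probability $q/2$ and to $0$ otherwise, where $0<q\le1$. Denote by $\bar P$ the joint law of $\omega$ and the data. Given $\nu\ge\max_k\nu_k$, put
$$p=\tfrac q2\exp(-3-6\nu^2).$$

**Lemma 3.** *For any band, let $\mathcal E$ be the event that $\mu\{t:U(t)-L(t)>a\}\le1/8$, and let $V=\mu\{t:e_{f_\omega}(t)\ge a/2\}$. Then*
$$\bar P\big(\mathcal E\cap\{V\le p/8\}\big)\le\frac{17}{mp}.$$

*Proof.* The normalized projection $X_k$ of the data on the $k$th bump is $N(\nu_k\omega_k,1)$ given $\omega$. Set $X_k=0$ if $\nu_k=0$. Given the data, the $\omega_k$ are independent, and
$$\bar P(\omega_k=\pm1\mid y)=\frac{(q/2)e^{\pm\nu_kX_k-\nu_k^2/2}}{1-q+qe^{-\nu_k^2/2}\cosh(\nu_kX_k)}\ge\frac q2e^{-2\nu|X_k|-\nu^2/2}.$$
Call block $k$ *good* if $|X_k|\le\nu+3$. In a good block both posterior probabilities are at least $p$, because $6\nu\le3+3\nu^2$. Blocks fail to be good independently, each with probability below $1/100$. By Chebyshev's inequality, at least $3m/4$ blocks are good, except on an event of probability at most $1/m$.

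Fix data outside this exceptional event for which $\mathcal E$ holds. The middle halves of the good blocks have total measure at least $3/8$. So $U-L\le a$ on a subset of them of measure at least $1/4$. At each point of this subset, one of the values $\pm a$ is at distance at least $a/2$ from $[L,U]$. Therefore $\bar E(V\mid y)\ge p/4$.

Given the data, $V$ is a sum of $m$ independent variables with values in $[0,1/m]$. Its conditional variance is thus at most $\bar E(V\mid y)/m$. Chebyshev's inequality gives $\bar P(V\le p/8\mid y)\le16/(mp)$. Adding $1/m$ proves the lemma. ∎

Put $\bar\alpha=1-\alpha$ and $K_0=40/\bar\alpha$. Call a height $a$ *admissible* if $m$, $q$ and $\nu$ can be chosen so that the following conditions hold.

(a) Every $f_\omega$ lies in $\Lambda(\beta_0,M_0)$.

(b) $m\ge1/\xi$ and $p\ge K_0\xi$.

(c) For every $t$ there is a prior on $\Lambda(\beta_0,M_0)\cap\Lambda_{t,\delta}(\beta,M)$ under which the law $P_t$ of the data is within total variation distance $\bar\alpha/32$ of their law under $\bar P$.

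1°. We show that every admissible height is a lower bound, up to a constant. By (b), $17/(mp)<\bar\alpha/2$ and $p/8>\xi$. Also $\mu(N(CB,f_\omega))\ge V$. So (23), (a) and Lemma 3 imply $\bar P(\mathcal E^c)\ge\bar\alpha/2$. On the other hand, Markov's inequality and (c) give
$$\bar P(\mathcal E^c)\le8\int_0^1\bar P(U(t)-L(t)>a)\,dt\le\frac8a\int_0^1\bar w+\frac{\bar\alpha}4.$$
Hence $\int\bar w\ge\bar\alpha a/32$ in part (i).

For part (ii), take $\delta=1$ and let $\mathcal E'=\{\int(U-L)\le a/8\}$, so that $\mathcal E'\subset\mathcal E$. On $\mathcal E'\cap\{V>p/8\}$ we have both $\mu(N(CB,f_\omega))>\xi$ and $RE(CB,f_\omega)\ge4V>\xi$. Either of (23) and (24) therefore implies $\bar P(\mathcal E'^c)\ge\bar\alpha/2$. By (c), $P_t(\mathcal E'^c)\ge\bar\alpha/4$ for any fixed $t$. The prior defining $P_t$ is supported on $\Lambda(\beta_0,M_0)\cap\Lambda(\beta,M)$, so the supremum in (ii) is at least $\bar\alpha a/32$.

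It remains to bound each term of (6) by a constant multiple of an admissible height. We take $\xi_0$ small enough for the steps below.

2°. *The term $M_0n^{-\beta_0}$.* Take $m=n$, $q=1$, $\nu=0$ and $a=c_gM_0n^{-\beta_0}$. Condition (a) follows from (34). Condition (b) holds because $n\ge1/h_*\ge\xi^{-2}$ and $p=e^{-3}/2$. Every $f_\omega$ vanishes at the design points, so the point mass at $f=0$ verifies (c).

3°. *The term $\rho=\rho(\delta)$.* Define $b$ by $\rho=M_0b^{\beta_0}$. Since $\delta\ge\xi^{-2}h_*$, (7) gives $\rho\le w_0$. Together with (5), this shows
$$b\le h_*\le\xi^2\delta,\qquad\frac{\rho^2b}{\sigma_n^2}=\frac1\xi\sqrt{\frac b\delta}\le1. \tag{36}$$
If $b\le1/n$, then $\rho\le M_0n^{-\beta_0}$ and step 2° suffices. Otherwise put $K_1=2e^9K_0$ and take
$$m=\lceil1/b\rceil\le n,\qquad q=K_1\xi,\qquad a=c_2\rho,\qquad\nu^2=\frac{2c_2^2}\xi\sqrt{\frac b\delta},$$
where $c_2\le\min\{1/2,2^{-r}c_g\}$. By (35) and (36), $\max_k\nu_k\le\nu\le1$. Condition (a) follows from (34) and $m\le2/b$. Condition (b) holds because $m\ge\xi^{-2}$ and $p\ge qe^{-9}/2=K_0\xi$.

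For (c), fix $t$ and modify the prior by setting $\omega_k=0$ in the blocks that meet $[t-\delta,t+\delta]$. There are at most $2\delta m+2\le6\delta/b$ such blocks. The modified functions vanish on this interval, so they lie in $\Lambda(\beta_0,M_0)\cap\Lambda_{t,\delta}(\beta,M)$.

Both laws of the data are products over the blocks, and the factors for the unmodified blocks agree. For standard normal $Z$,
$$E\big(1-q+qe^{-\nu_k^2/2}\cosh(\nu_kZ)\big)^2=1+q^2(\cosh\nu_k^2-1)\le\exp(q^2\nu^4).$$
The chi-squared divergence of the law of the data under $\bar P$ from $P_t$ is therefore at most
$$\exp\big(6(\delta/b)q^2\nu^4\big)-1=\exp(24K_1^2c_2^4)-1.$$
Total variation is bounded by the square root of this divergence, so (c) holds for small $c_2$.

4°. *The term $\phi=\min\{\phi(\beta,M),w_0\}$.* We may assume $\phi>0$. Put $h=\sigma_n^2\ell/\phi^2$. Then $h\ge h_*\ge1/n$, and (5) gives $\phi\le Mh^\beta$ and $\phi\le M_0h^{\beta_0}$.

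If $h>\xi$, then by (36)
$$\phi^2\le\frac{\sigma_n^2\ell}\xi\le\frac{\sigma_n^2}{\xi^2}\le\frac{\sigma_n^2}{\xi\sqrt{b\delta}}=\rho^2,$$
and step 3° suffices.

Otherwise take $m=\lceil1/h\rceil\le n$, $q=1$, $a=c_3\phi$ and $\nu^2=2c_3^2\ell$, as (35) permits. For small $c_3$, (34) places every $f_\omega$ in $\Lambda(\beta_0,M_0)\cap\Lambda(\beta,M)$. So (a) holds, and the prior itself verifies (c). Finally $m\ge1/\xi$, and
$$p=\tfrac12\exp(-3-12c_3^2\ell)\ge\tfrac12e^{-3}\xi^{1/2}\ge K_0\xi$$
when $c_3$ and $\xi_0$ are small. This verifies (b) and completes the proof. ∎
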